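# A Short Proof of the Convergence Theorem for Fixed-Point Separation of Complex-Valued Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas showed that, for long data records, two fixed-point algorithms for extracting a possibly noncircular complex source evolve exactly like real-valued FastICA with a kurtosis contrast. We give a self-contained proof whose only moment calculation is the average of one cubic polynomial in two scalar variables. Both algorithms compute a least-squares fit to the same cubic function of their output. Averaging this function over all sources but one removes those sources, up to a constant, and the theorem follows. The proof uses no fourth-moment tensor, no property of cumulants, no differentiation, and no case analysis.

## 1. INTRODUCTION

In blind source separation, one observes

$$\mathbf x=\mathbf A\mathbf s, \tag{1}$$

where the entries of $\mathbf s=[s_1\ \cdots\ s_m]^T$ are independent and the invertible matrix $\mathbf A$ is unknown. A single-unit algorithm adjusts one linear combination of the observations, $y=\mathbf c^T\mathbf s$, until only one source remains in it. For real signals, Hyvärinen and Oja [1] showed that each step of kurtosis-based FastICA cubes the entries of $\mathbf c$, weights them by the source kurtoses, and normalizes the result. Shalvi and Weinstein [2] had used this mechanism earlier for blind deconvolution.

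For complex signals, FastICA was first developed and analyzed under a circularity assumption [3, 4]. Douglas [5] removed the assumption by adding a pseudocovariance term to the update. He gave one algorithm based on the strong-uncorrelating transform [6] and another based on ordinary prewhitening. His main result [5, Theorem 6] says that in both algorithms the amplitudes of $\mathbf c$ follow the real-valued recursion, while its phases change only by signs. Closely related updates appear in [7, 8] and are compared in [9].

The proof in [5] tabulates the fourth-moment tensor of $\mathbf s$ and contracts it with $\mathbf c$. The shortest alternatives known to us recognize the update as a joint cumulant, as in [2], or as a gradient of the kurtosis, as in [8, 10]. They then invoke the behavior of fourth-order cumulants under independence, which is where the calculation lies.

In this paper, we replace that calculation by an averaging identity of degree three. The identity is a special case of a classical one: our cubic is, up to a constant, a Wick or Appell polynomial [11, Example 3.6], and such polynomials have a mean value property [12]. Separating one source from all the others is also familiar from local stability analysis [13] and from extraction models [14]. Our contribution is the proof of Douglas's theorem obtained by combining these ideas, which we have not seen elsewhere. None of the cited results is used in the proofs.

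## 2. ON A CUBIC FUNCTION OF A COMPLEX RANDOM VARIABLE

For a zero-mean complex random variable $y$ with finite fourth moment, define

$$H[y]=|y|^2y-2E\{|y|^2\}\,y-E\{y^2\}\,y^*. \tag{2}$$

Two properties can be read off from (2). For any complex constant $c$,

$$H[cy]=|c|^2c\,H[y], \tag{3}$$

and the correlation of $H[y]$ with $y$ is the kurtosis,

$$E\{H[y]\,y^*\}=E\{|y|^4\}-2\big(E\{|y|^2\}\big)^2-\big|E\{y^2\}\big|^2=\kappa[y]. \tag{4}$$

The following theorem and corollary are proved in Appendix A.

**Theorem 1.** *Let $u$ and $z$ be independent, with zero means and finite fourth moments. Let $E_z$ denote averaging over $z$ alone. Then*

$$E_z\{H[u+z]\}=H[u]+E\{|z|^2z\}. \tag{5}$$

**Corollary 1.** *Let $s_1,\dots,s_m$ be independent, with zero means and finite fourth moments, and put $\kappa_i=\kappa[s_i]$. For every $\mathbf c\in\mathbb C^m$ and every $i$,*

$$E\{H[\mathbf c^T\mathbf s]\,s_i^*\}=\kappa_i|c_i|^2c_i. \tag{6}$$

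*Remark 1.* Multiplying (6) by $c_i^*$ and summing gives $\kappa[\mathbf c^T\mathbf s]=\sum_i\kappa_i|c_i|^4$, which is [5, Corollary 4]. The additivity of kurtosis is thus a by-product here, and we will not need it.

## 3. FIXED-POINT EXTRACTION OF A SINGLE SOURCE

### 3.1. Preliminaries

From now on, the sources are as in Corollary 1 and have unit power. Thus $\kappa_i=E\{|s_i|^4\}-2-|\lambda_i|^2$, where $\lambda_i=E\{s_i^2\}$. We do not need to rotate the sources to make $\lambda_i$ real.

Let $\hat E$ denote the average over a record of $N$ samples. We assume that the sample moments of $(\mathbf s,\mathbf s^*)$ of orders two and four converge to their expectations as $N\to\infty$. This is the law of large numbers used in [5], and it holds almost surely for i.i.d. or stationary ergodic samples. We fix a sample sequence for which it holds.

For each large $N$, choose any $m\times m$ matrix $\mathbf G$ such that $\mathbf v=\mathbf G\mathbf x$ satisfies $\hat E\{\mathbf v\mathbf v^H\}=\mathbf I$. Such a matrix is necessarily invertible. Put $\hat{\mathbf P}=\hat E\{\mathbf v\mathbf v^T\}$. Starting from a unit vector $\mathbf w_0$, the iteration is

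$$
\begin{aligned}
y_t&=\mathbf w_t^T\mathbf v,\\
\tilde{\mathbf w}_t&=\hat E\{|y_t|^2y_t\mathbf v^*\}-2\mathbf w_t-\hat{\mathbf P}^*\mathbf w_t^*\,[\mathbf w_t^T\hat{\mathbf P}\mathbf w_t],\\
\mathbf w_{t+1}&=\tilde{\mathbf w}_t/\|\tilde{\mathbf w}_t\|.
\end{aligned}\tag{7}
$$

This is the algorithm of [5, (51)-(52)]. When $\mathbf G$ is a strong-uncorrelating transform, $\hat{\mathbf P}$ is real and diagonal, and (7) is the algorithm of [5, (46)-(47)]. One analysis therefore covers both.

The combined system coefficient vectors are

$$\mathbf c_t^{(N)}=(\mathbf G\mathbf A)^T\mathbf w_t,\qquad \tilde{\mathbf c}_t^{(N)}=(\mathbf G\mathbf A)^T\tilde{\mathbf w}_t, \tag{8}$$

so that $y_t=\mathbf s^T\mathbf c_t^{(N)}$.

### 3.2. The update as a least-squares fit

Let $\hat H$ be defined by (2) with $\hat E$ in place of $E$, and put $\mathbf S_N=\hat E\{\mathbf s^*\mathbf s^T\}$. The next theorem, proved in Appendix B, is exact at finite record length.

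**Theorem 2.** *The iteration (7) satisfies*

$$\mathbf S_N\tilde{\mathbf c}_t^{(N)}=\hat E\{\hat H[y_t]\,\mathbf s^*\},\qquad \|\tilde{\mathbf w}_t\|^2=\big(\tilde{\mathbf c}_t^{(N)}\big)^H\mathbf S_N\tilde{\mathbf c}_t^{(N)}. \tag{9}$$

*Remark 2.* The first relation in (9) is the normal equation for fitting $\hat H[y_t]$ by a linear combination of the sources. It has the form of the update in [2]. Neither $\mathbf A$ nor $\mathbf G$ appears in it, an instance of equivariance [15]. We therefore never need $\mathbf G$ to converge or $\mathbf G\mathbf A$ to be unitary.

### 3.3. Convergence of the iteration

We can now state Douglas's theorem. It and its corollary are proved in Appendix C. We use the conventions $\operatorname{sgn}(0)=1$ and $\angle 0=0$.

**Theorem 3** ([5, Theorem 6]). *Suppose that $\mathbf c_0^{(N)}\to\mathbf c_0$, where $\kappa_ic_{i0}\ne0$ for at least one $i$. Then, for either algorithm and every $t\ge0$, the iterate $\mathbf c_t^{(N)}$ is defined for all large $N$ and converges to*

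$$\mathbf c_t=\mathbf\Theta_t\mathbf a_t,\qquad \mathbf\Theta_t=\operatorname{diag}\{e^{j\theta_i}[\operatorname{sgn}(\kappa_i)]^t\}, \tag{10}$$

*where $\theta_i=\angle c_{i0}$, $a_{i0}=|c_{i0}|$, and*

$$\tilde{\mathbf a}_t=\mathbf K_a\mathbf F(\mathbf a_t),\qquad \mathbf a_{t+1}=\frac{\tilde{\mathbf a}_t}{\sqrt{\tilde{\mathbf a}_t^T\tilde{\mathbf a}_t}}. \tag{11}$$

*Here $\mathbf K_a=\operatorname{diag}\{|\kappa_i|\}$ and $\mathbf F(\mathbf a)=[a_1^3\ \cdots\ a_m^3]^T$. The absolute coefficient values of real-valued kurtosis-based FastICA obey the same recursion (11), with the kurtoses of the real sources as the $\kappa_i$.*

*Remark 3.* The conditions on the initial vector spell out what is implicit in [5].

(i) If $\kappa_ic_{i0}=0$ for all $i$, then (11) reads $0/0$. Otherwise, $a_{it}$ is positive for all $t$ when $\kappa_ic_{i0}\neq0$, and is zero for $t\ge1$ when $\kappa_ic_{i0}=0$.

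(ii) The convergence of $\mathbf c_0^{(N)}$ only serves to name the starting point. These vectors are always bounded, because $(\mathbf c_0^{(N)})^H\mathbf S_N\mathbf c_0^{(N)}=\hat E\{|y_0|^2\}=1$ and $\mathbf S_N\to\mathbf I$. The proof applies unchanged along any subsequence that converges to an admissible $\mathbf c_0$.

Cubic convergence follows from (11) by the ratio argument of [1], which we include for completeness.

**Corollary 2.** *In Theorem 3, put $r_i=|\kappa_i|a_{i0}^2$ and suppose that $r_p>r_i$ for all $i\ne p$. Then, for $t\ge1$,*

$$\sum_{i\ne p}\frac{a_{it}^2}{a_{pt}^2}=\sum_{i\ne p,\ \kappa_i\ne0}\frac{|\kappa_p|}{|\kappa_i|}\left(\frac{r_i}{r_p}\right)^{3^t}. \tag{12}$$

*The right side tends to zero, so source $p$ is extracted. If some source has nonzero kurtosis, the conditions on $\mathbf c_0$ hold, with some $p$, for almost every unit vector $\mathbf c_0$.*

## 4. COMPARISON WITH EARLIER PROOFS

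Any proof of Theorem 3 has to change coordinates, pass to the limit, and separate amplitudes from phases. Appendices B and C carry out these routine steps. The proofs differ in how they reach (6), as Table 1 shows.

**Table 1:** Routes to the identity (6).

| Route | Fact that must be proved | Remaining steps |
|---|---|---|
| Moment tensor [5] | The value of $E\{s_is_j^*s_l^*s_n\}$ for every index pattern | Contract to a matrix, treat diagonal and off-diagonal entries, contract again, cancel terms |
| Kurtosis gradient, as in [8, 10] | Additivity of the quartic $\kappa$ | Extend to $m$ summands, then differentiate both sides in complex variables |
| Joint cumulant, as in [2] | Vanishing of the mixed fourth-order cumulants | Identify the update with a four-argument cumulant and expand multilinearly |
| This paper | The average of $(u+z)^2(u+z)^*$ over $z$ | Correlate with one source |

The joint-cumulant route is the closest competitor. It is immediate if the vanishing of mixed cumulants is quoted, but that statement is [5, Theorem 2] with the second-moment products moved to the other side. Its usual proofs either sort quadruples of indices into cases or take four derivatives of a log-characteristic function. Appendix A needs neither step, and it does not introduce a multilinear form. The saving is large relative to [5] and more modest relative to the cumulant argument.

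## 5. CONCLUSIONS

Both single-unit algorithms of [5] fit the cubic $H[y]$ by least squares. Independent interference changes the average of $|y|^2y$ by a constant and two linear terms, and the two corrections in the update cancel those linear terms exactly. Before normalization, each coefficient is therefore updated as though its source were the only one present. The scaling rule (3) then gives both the cubing of the amplitudes and the preservation of the phases up to sign.

## APPENDICES

### A. PROOF OF THEOREM 1

Put $y=u+z$, so that $|y|^2y=(u^2+2uz+z^2)(u^*+z^*)$. The terms of degree one in $(z,z^*)$ average to zero, leaving

$$E_z\{|y|^2y\}=|u|^2u+2E\{|z|^2\}\,u+E\{z^2\}\,u^*+E\{|z|^2z\}. \tag{A.1}$$

Second moments of independent zero-mean variables add, and $E_z\{y\}=u$. Hence the two terms subtracted in (2) average to

$$2\big(E\{|u|^2\}+E\{|z|^2\}\big)u+\big(E\{u^2\}+E\{z^2\}\big)u^*. \tag{A.2}$$

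Subtracting (A.2) from (A.1) gives (5). □

*Proof of Corollary 1.* Take $u=c_is_i$ and $z=\sum_{l\ne i}c_ls_l$. Since $z$ is independent of $s_i$, we may average over $z$ first. The constant in (5) contributes nothing, because $E\{s_i^*\}=0$. By (3) and (4),

$$E\{H[\mathbf c^T\mathbf s]s_i^*\}=E\{H[c_is_i]s_i^*\}=|c_i|^2c_i\,E\{H[s_i]s_i^*\}=\kappa_i|c_i|^2c_i. \tag{A.3}$$

□

### B. PROOF OF THEOREM 2

For any vector $\mathbf w$ with output $y=\mathbf w^T\mathbf v$, whiteness and the definition of $\hat{\mathbf P}$ give

$$\hat E\{y\mathbf v^*\}=\mathbf w,\qquad \hat E\{|y|^2\}=\|\mathbf w\|^2, \tag{B.1}$$

$$\hat E\{y^*\mathbf v^*\}=\hat{\mathbf P}^*\mathbf w^*,\qquad \hat E\{y^2\}=\mathbf w^T\hat{\mathbf P}\mathbf w. \tag{B.2}$$

Applied to the unit vector $\mathbf w_t$, these relations turn (7) into

$$\tilde{\mathbf w}_t=\hat E\{\hat H[y_t]\mathbf v^*\}, \tag{B.3}$$

which is the form of the fixed-point update in [8]. Now apply (B.1) to $\tilde{\mathbf w}_t$, whose output is $\mathbf s^T\tilde{\mathbf c}_t^{(N)}$. The second relation in (B.1) gives the second relation in (9). The first gives

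$$\hat E\{\mathbf v^*\mathbf s^T\}\,\tilde{\mathbf c}_t^{(N)}=\tilde{\mathbf w}_t=\hat E\{\hat H[y_t]\mathbf v^*\}. \tag{B.4}$$

Substituting $\mathbf v^*=(\mathbf G\mathbf A)^*\mathbf s^*$ and cancelling the invertible matrix $(\mathbf G\mathbf A)^*$ completes the proof. □

### C. PROOF OF THEOREM 3

We use induction on $t$. Suppose that $\mathbf c_t^{(N)}\to\mathbf c_t=\mathbf\Theta_t\mathbf a_t$ and that $\kappa_ia_{it}\ne0$ for some $i$, as is the case for $t=0$.

Each entry of $\hat E\{\hat H[y_t]\mathbf s^*\}$ is a fixed polynomial in $\mathbf c_t^{(N)}$, its conjugate, and the sample moments of orders two and four. This vector therefore converges to $E\{H[\mathbf c_t^T\mathbf s]\mathbf s^*\}$. Since $\mathbf S_N\to\mathbf I$, the first relation in (9), together with (6), gives for every $i$

$$\tilde c_{it}^{(N)}\ \longrightarrow\ \kappa_i|c_{it}|^2c_{it}=e^{j\theta_i}[\operatorname{sgn}(\kappa_i)]^{t+1}\,|\kappa_i|a_{it}^3. \tag{C.1}$$

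That is, $\tilde{\mathbf c}_t^{(N)}\to\mathbf\Theta_{t+1}\tilde{\mathbf a}_t$. The second relation in (9) then gives $\|\tilde{\mathbf w}_t\|\to\|\tilde{\mathbf a}_t\|>0$. The next iterate is thus defined for large $N$, and

$$\mathbf c_{t+1}^{(N)}=\tilde{\mathbf c}_t^{(N)}/\|\tilde{\mathbf w}_t\|\ \longrightarrow\ \mathbf\Theta_{t+1}\mathbf a_{t+1}. \tag{C.2}$$

An index with $\kappa_ia_{it}\ne0$ also has $\kappa_ia_{i(t+1)}\ne0$, which completes the induction.

Finally, if $\mathbf s$, $\mathbf A$, $\mathbf G$, and $\mathbf w_0$ are real, then $\hat{\mathbf P}=\mathbf I$ and (7) reads $\tilde{\mathbf w}_t=\hat E\{y_t^3\mathbf v\}-3\mathbf w_t$. This is real-valued kurtosis-based FastICA. It is a special case of the iteration just analyzed, so its absolute coefficient values also obey (11). □

*Proof of Corollary 2.* By (11),

$$|\kappa_i|a_{i(t+1)}^2=\big(|\kappa_i|a_{it}^2\big)^3/\|\tilde{\mathbf a}_t\|^2. \tag{C.3}$$

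The ratio $|\kappa_i|a_{it}^2/(|\kappa_p|a_{pt}^2)$ is therefore cubed at each step, and it equals $(r_i/r_p)^{3^t}$. Entries with $\kappa_i=0$ vanish for $t\ge1$, which gives (12).

If some kurtosis is nonzero, the conditions on $\mathbf c_0$ can fail only when $c_{l0}=0$ or $|\kappa_l||c_{l0}|^2=|\kappa_i||c_{i0}|^2$ for some $l$ with $\kappa_l\ne0$ and some $i\ne l$. These equations define finitely many null subsets of the unit sphere. □
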